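# On the Sample Size Needed to Estimate Exchangeable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchangeable weight of a source of strings is the largest fraction of its output that can be attributed to an exchangeable model. Pearson and Lladser found the limit law of its plug-in estimator for a fixed source. We study the worst-case expected error of arbitrary estimators, for strings of length $d$ over $k$ letters. For all $k,d\ge2$ we determine, up to absolute constants, the sample size beyond which uniformly consistent estimation is possible. It is $dk^d\log k$ when $k<d^2$, it is $\sqrt{d!}\,k^d/(d\log k)$ when $k$ is very large compared with $d$, and one formula covers the whole transition. We also find the order of the minimax risk at every sample size, except in the window where the largest permutation class has $M=(d\log k)^{2+o(1)}$ elements. When $\log M/\log(d\log k)\to\infty$, as for long strings over a fixed alphabet, we find the minimax risk up to a factor $1+o(1)$. It is then half the worst-case risk of the plug-in estimator.

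## 1. Introduction

Sequencing assays often describe a genomic region by a sample of short strings, such as the methylation states of consecutive sites. Many analyses keep only the letter counts of each string, which loses nothing if the source is exchangeable. To measure how far this assumption holds, Pearson and Lladser [10] introduced the *exchangeable weight* of a law $P$ on $\mathcal X^d$. This is the largest $\lambda$ such that $P\ge\lambda Q$ for some exchangeable law $Q$. They proved that
$$\lambda(P)=\sum_z|z|\min_{x\in z}P(x),\tag{1.1}$$
where $z$ runs over the classes of strings that are permutations of one another.

Their main statistical result [10, Theorem 4.1] is the limit law of $\sqrt n(\hat\lambda_n-\lambda)$ for fixed $P$, where $\hat\lambda_n=\lambda(\hat P_n)$ is the plug-in estimator based on $n$ i.i.d. observations. That result does not say how large $n$ must be, or whether another estimator could do better. Its authors note that $\hat\lambda_n$ is biased downward and suggest choosing $n$ by simulation. Their related paper [11] concerns independent components.

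The closest finite-sample results concern the $L_1$ distance, to which (1.1) reduces when $d=2$. On $S$ cells, this distance has sample complexity of order $S/\log S$ [14]. Its minimax rate is $\sqrt{S/(n\log n)}$ when $n\gtrsim S/\log S$ and $\log n\lesssim\log S$ [7]. In contrast, estimating a single largest probability to constant relative accuracy takes order $S\log S$ observations [1]. For maximal leakage, which is defined through a sum of maxima, the bounds in [6] differ by logarithmic factors. The sum (1.1) lies between these problems, since both the number of minima and the number of terms in each can grow.

In this paper we replace the pointwise limit law by bounds that hold uniformly over all sources, and we prove matching lower bounds for all estimators. Theorem 2.2 determines the required sample size for all alphabets and string lengths. It also gives the order of the risk at every $n$, outside a narrow window of $(k,d)$. Theorem 2.3 gives the exact asymptotic risk when the permutation classes are large.

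As an example, take binary strings, let $d\to\infty$, and let $n=t\,d\,2^d\log2$. If $t\le1$, no estimator has a smaller limiting worst-case error than the constant guess $1/2$. If $t=10$, the worst-case error of $\hat\lambda_n$ tends to about $0.41$. The best bias correction halves this error, and no method does better.

Several of our tools are borrowed. Unbiased estimation of a smooth approximation, and the dual method of matching moments, come from [8, 3, 15]. Our threshold test is a polynomial version of the search algorithm of Høyer, Mosca and de Wolf [5]. Our use of Markov's inequality follows the lower bounds for approximating OR and its compositions [9, 2]. Bounding estimators on complex discs is familiar from population recovery [12].

**Paper organization.** Section 2 states the results. Section 3 analyzes the plug-in estimator, and Section 4 constructs a better estimator for small classes. Section 5 proves the lower bounds.

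## 2. Minimax risk

Throughout, $|\mathcal X|=k\ge2$ and $d\ge2$. **We write $N=k^d$ and $L=\log N$, and $M$ denotes the size of the largest permutation class.** Logarithms are natural. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

**Definition 2.1.** The minimax risk and the plug-in risk are
$$\mathcal R_n=\inf_{\tilde\lambda}\sup_P E|\tilde\lambda-\lambda(P)|,\qquad \mathcal R_n^{\rm plug}=\sup_PE|\hat\lambda_n-\lambda(P)|.$$
The infimum is over all, possibly randomized, estimators based on $n$ i.i.d. observations from $P$.

Note that $\mathcal R_n$ is nonincreasing in $n$. Define
$$h=\log M+\frac L{\sqrt M},\qquad u=1+\log\frac{h\sqrt M}{L},\qquad \rho=\frac u{\sqrt h}.$$
Since $2\le M\le N$, we have $1\le u\le Ch$ and $h\le2L$. In particular $\rho^2\ge1/(2L)$.

**Theorem 2.2.** *For all $k,d\ge2$ and $n\ge1$,*
$$c\min\Big\{1,\ \frac{N\rho^2}{n}+\frac uh\sqrt{\frac{N\rho^2}{n}}\Big\}\le\mathcal R_n\le C\sqrt{\frac{N\rho^2}{n}}.\tag{2.1}$$
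*Hence, along any sequence of triples $(k,d,n)$, we have $\mathcal R_n\to0$ if and only if $n/(N\rho^2)\to\infty$.*

*Moreover, let $0<\epsilon<1$. If $M\le L^{2-\epsilon}$ or $M\ge L^{2+\epsilon}$, then for all $n$,*
$$\mathcal R_n\ge c_\epsilon\min\big\{1,\sqrt{N\rho^2/n}\big\}.\tag{2.2}$$

With Lemma 2.4 below, the critical sample size takes the following forms.

| Range | Order of $N\rho^2$ |
|---|---|
| $k<d^2$ | $dk^d\log k$ |
| $k\ge d^2$ and $d!\ge L^{2+\epsilon}$, with $\epsilon$ fixed | $k^d\,d\log d$ |
| $k\ge d^2$, $d!\asymp L^2$ and $L$ large | $k^d(\log\log L)^2/\log L$ |
| $k\ge d^2$ and $\sqrt{d!}\,\log d!\le L$ | $\sqrt{d!}\,k^d/(d\log k)$ |

In the window $M=L^{2+o(1)}$, the theorem determines the critical sample size. It does not determine the order of $\mathcal R_n$ for $n\gg N\rho^2$, where the two bounds can differ by a factor $h/u=L^{o(1)}$.

For the exact risk, put
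$$D=\sum_z|z|\log|z|,\qquad \psi(\gamma)=\gamma+(1-\gamma)\log(1-\gamma)=\sum_{j\ge2}\frac{\gamma^j}{j(j-1)}.$$
Let $\Gamma=1$ if $n\le D$. Otherwise let $\Gamma\in(0,1)$ solve $\psi(\Gamma)=D/n$, so that $D/n\le\Gamma^2\le2D/n$.

**Theorem 2.3.** *Let $(k,d)$ vary so that $N\to\infty$ and $\log M/\log L\to\infty$. Then, uniformly in $n\ge1$,*
$$\mathcal R_n=(1+o(1))\,\Gamma/2,\qquad \mathcal R_n^{\rm plug}=(1+o(1))\,\Gamma.$$
*The minimax risk is asymptotically attained by $\hat\lambda_n+\Gamma/2$ when $n>D$, and by the constant $1/2$ when $n\le D$.*

The hypothesis holds whenever $d\to\infty$ and $\log k\le d^{O(1)}$, because $M\ge\binom d{\lfloor d/2\rfloor}$. For fixed $k$ there are at most $(d+1)^k$ classes, so Jensen's inequality gives $D\sim dk^d\log k$.

**Lemma 2.4.** *At least half of all strings lie in classes of size at least $M_*$, where $M_*=M=d!$ if $k\ge d^2$, and $M_*\ge N^c/2$ if $k<d^2$. Consequently, for large $N$, replacing $M$ by $M_*$ changes $h$, $u$ and $\log M$ by bounded factors, and $D\asymp N\log M$.*

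*Proof.* If $k\ge d^2$, a uniform string has distinct letters with probability at least $1-\binom d2/k\ge1/2$.

If $k<d^2$, consider the average class size
$$N\Big/\binom{k+d-1}d=\prod_{i=1}^d\frac{ki}{k+i-1}.$$
Every factor is at least $1$. Those with $i>d/2$ are at least $\max\{4/3,\sqrt k/4\}\ge k^{2c}$, so the average is at least $N^c$. Classes smaller than half the average contain fewer than $N/2$ strings. In this case $h$, $u$ and $\log M$ all have order $L$, whether computed from $M$ or from $M_*$. ∎

## 3. The plug-in estimator

**Lemma 3.1.** *For every $P$ and $n$, we have $E(\hat\lambda_n-\lambda)_+\le\sqrt{M/n}$ and $\lambda-E\hat\lambda_n\le\Gamma$. If $n>D$, then also $E(\lambda-\hat\lambda_n-\Gamma)_+\le\Gamma N/D$.*

*Proof.* Let $x_z$ minimize $P$ on $z$, and put $p_z=P(x_z)$. Then $\hat\lambda_n\le\sum_z|z|\hat P_n(x_z)$. The right side has mean $\lambda$ and variance at most $\sum_z|z|^2p_z/n\le M/n$. This proves the first claim.

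The second claim is trivial for $n\le D$. For $n>D$, define $s>0$ by $e^{-s}=1-\Gamma$, and set
$$Q_z=n\Big(p_z-\min_{x\in z}\hat P_n(x)\Big),\qquad b_z=\frac{\log|z|+np_z(e^{-s}-1+s)}s.$$
Bounding a maximum by a sum and using the binomial generating function gives $Ee^{s(Q_z-b_z)}\le1$. Thus $EQ_z\le b_z$ and $E(Q_z-b_z)_+\le1/s$. Since $\lambda\le1$,
$$\sum_z|z|b_z\le\frac{D+n(e^{-s}-1+s)}s=n\Gamma.$$
The last equality also shows that $1/(ns)\le\Gamma/D$. Summing over $z$ with weights $|z|/n$ proves the remaining claims. ∎

It follows that
$$\mathcal R_n^{\rm plug}\le\Gamma+2\sqrt{M/n}\le C\sqrt{N\log M/n},\tag{3.1}$$
and that, for $n>D$,
$$E|\hat\lambda_n+\Gamma/2-\lambda|\le\Gamma\big(\tfrac12+N/D+\sqrt{M/D}\big).$$
Under the hypothesis of Theorem 2.3 we have $M/D\le N/D\to0$. This proves the upper bounds in that theorem.

## 4. An estimator for small classes

We first treat one class in a Gaussian model. Let $K$ be a large number, let $2\le M\le K^{2.001}$, and let $m\le M$. For $\theta\in[0,\infty)^m$ put $a=\min_j\theta_j$. **We observe three independent copies $V,V',V''$ of $(|\theta_j+Z_j|)_{j\le m}$, where the $Z_j$ are independent standard normal variables.**

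Set
$$w=\max\{1,\sqrt M\log M/K\},\qquad \eta=w^{-4},\qquad \delta=\frac{10b}{\sqrt{\log M+K/\sqrt M}},$$
where $b\ge3$ is the least odd integer with $2^{-b}\le\eta$. Then $\delta^2\ge c/K$, and $\delta\asymp\rho$ when $K\asymp L$. If $w>1$ and $K$ is large, then
$$K\le\sqrt M\log M,\qquad \eta\ge M^{-0.01},\qquad 2\cdot3^be^{b^2/(2\delta^2)}\le M^{0.02}.\tag{4.1}$$

**Proposition 4.1.** *For $K$ larger than an absolute constant, there is a statistic $T$ such that, for all $\theta$,*
$$|ET-a^2|\le C(\delta a+\delta^2),\qquad E(T-a^2)^2\le e^{CK}(1+a^2).$$

### 4.1. Functions with unbiased estimators

Say that a function on $\mathbb C^m$ has *size* $(B,S)$ if it is a real linear combination, with coefficients of total absolute value at most $e^B$, of entire functions of the following kind. Each is real on $\mathbb R^m$, is even in every variable, and depends on at most $B$ variables. Each is also bounded by $\exp(\sum_j\tau_j|\operatorname{Im}\theta_j|)$ for some $\tau\ge0$ with $\|\tau\|_2\le S$. Sizes add under multiplication.

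**Lemma 4.2.** *If $g$ has size $(B,S)$, then $\hat g(v)=Eg(v+iZ)$ is real, satisfies $|\hat g|\le(2e)^Be^{S^2/2}$, and $E\hat g(V)=g(\theta)$.*

*Proof.* The bound follows from $Ee^{\tau|Z_1|}\le2e^{\tau^2/2}$. By the symmetry of $Z$, the function $\hat g$ is real and even in each variable. Hence $E\hat g(V)=Eg(\theta+Z+iZ')$, with $Z'$ an independent copy of $Z$. The variables $Z_j+iZ'_j$ are rotation invariant, so the mean value property gives $g(\theta)$. ∎

Let $W$ have density proportional to $(\sin(x/4)/x)^4$. Then $EW^2=12$. A *bit of precision $\sigma$* for coordinate $j$ and threshold $t$ is the indicator of $|\theta_j+W/\sigma|\le t$. Each bit uses a fresh copy of $W$.

The density of $W$ is the square of a function with spectrum in $[-1/2,1/2]$. By Plancherel's theorem, its $L^1$ norm on the line at height $y$ is at most $e^{|y|}$. So the mean of a bit is an even entire function of $\theta_j$, bounded by $e^{\sigma|\operatorname{Im}\theta_j|}$. The bits are never observed; they serve only to define functions of $\theta$.

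### 4.2. A threshold test

Fix $\sigma>0$ and $t\in\mathbb R$, and let $r=\lfloor\log_9(M\eta)\rfloor$. Let $B_{j0}$ be the majority of $b$ bits of precision $\sigma$ for coordinate $j$. For $1\le i\le r$, let $B_{ji}$ be one bit of precision $(i+1)\sigma$. Define
$$Y_i=\frac1{M\eta}\sum_{j\le m}B_{j0}\cdots B_{ji},\qquad A_i=Y_i\prod_{l<i}(3-4A_l)^2,\qquad G=\prod_{i=0}^r(1-A_i).$$
The recursion imitates the alternation of amplification and filtering in [5]. Put
$$g=EG,\qquad g^*=E[G;Y_0\le1],\qquad y=EY_0.$$

**Lemma 4.3.**

*(a) We have $|G|\le e^{Cb\sqrt{M\eta}}$, and $g$ has size $\big(Cb\sqrt{M\eta},\,Cb\sigma(M\eta)^{1/4}\big)$.*

*(b) We have $0\le g^*\le1$. If $t<a$, then $\min\{1,y\}+1-g^*\le C\sigma^{-2}(a-t)^{-2}$.*

*(c) If $t\ge a+7/\sigma$, then $g^*\le0.97$.*

*Proof.* (a) Expand everything as polynomials in the bits, and measure a polynomial by the sum of its absolute coefficients. Each $Y_i$ has norm at most $3^b/\eta\le6^b$. By induction, $A_i$ has norm at most $(7\cdot6^b)^{3^i}/7$. So $G$ has norm at most $e^{Cb3^r}$.

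The recursion also shows that $G$ has degree at most $3^{r-i}$ in $Y_i$. A monomial of $G$ therefore contains level-$i$ bits of at most $2\cdot3^{r-i}$ coordinates. After repeated bits are removed, its expectation is a product of means of bits. The corresponding vector $\tau$ satisfies
$$\|\tau\|_2\le\sum_ib(i+1)\sigma\,(2\cdot3^{r-i})^{1/2}\le Cb\sigma3^{r/2}.$$

(b) We have $Y_{i+1}\le Y_i$, and $x(3-4x)^2\le1$ on $[0,1]$. So on the event $Y_0\le1$, induction gives $0\le A_i\le1$. On that event, $0\le G\le1$ and $1-G\le\sum_i9^iY_i$.

Let $p=12\sigma^{-2}(a-t)^{-2}$. We may assume $p\le1/16$. By Chebyshev's inequality, $EB_{j0}\le(4p)^{b/2}\le16\eta p$, and $EB_{ji}\le p/(i+1)^2$ for $i\ge1$. Thus $EY_i\le16p/((i+1)!)^2$. The claim follows from $1-g^*\le\mathbb P(Y_0>1)+\sum_i9^iEY_i$.

(c) A minimizing coordinate has all its $B_{ji}$ equal to $1$, except with probability at most $(12/49)\pi^2/6<1/2$. When this happens, $Y_r\ge9^{-r-1}$. Suppose also that $Y_0\le1$. If $\sum_{i<r}A_i\le1/8$, then
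$$A_r\ge\tfrac19\prod_{i<r}(1-\tfrac43A_i)^2\ge\tfrac2{27}.$$
So in every case $\sum_iA_i\ge2/27$, and $G\le e^{-2/27}$. Therefore $g^*\le(1+e^{-2/27})/2<0.97$. ∎

### 4.3. From tests to the weight

*Proof of Proposition 4.1.* Let $Q=\lceil2\log K\rceil$. For $t\ge0$ and $0\le q\le Q$, let $g_q,g_q^*,y_q$ come from the test with precision $2^{-q}/\delta$ and threshold $t-8^q\delta$. Put $F_t=\prod_qg_q^{200}$.

We have $b\sqrt\eta\le C/w$ and $\sqrt M\log K\le CKw$. Hence $Qb\sqrt{M\eta}\le CK$. Also $b^2\delta^{-2}\sqrt{M\eta}\le CK$. So $F_t$ has size $(CK,C\sqrt K)$, and both $|F_t(\theta)|$ and $|\hat F_t|$ are at most $e^{CK}$.

If $w=1$, set $\chi_t=1$. If $w>1$, estimate each $y_q$ from $V'$ as in Lemma 4.2, and let $\chi_t$ indicate that all these estimates are at most $1/4$.

We claim that there is a function $H_t\in[0,1]$ of $V'$ and $\theta$ such that
$$E|\chi_tF_t(\theta)-H_t|\le e^{-K/2},\tag{4.2}$$
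$$1-H_t\le C\sum_q\frac{4^q\delta^2}{(a-t+8^q\delta)^2}\quad\text{if }t<a,\tag{4.3}$$
$$H_t\le128^{-q-1}\quad\text{if }t\ge a+8^{q+1}\delta\text{ and }0\le q\le Q.\tag{4.4}$$
If $w=1$, then $Y_0\le1$ always. We take $H_t=F_t(\theta)$ and apply Lemma 4.3, noting that $0.97^{200}<1/128$.

Now let $w>1$. By (4.1), the estimate of $y_q$ is $(M\eta)^{-1}$ times a sum of at most $M$ independent terms, each bounded by $M^{0.02}$. By Hoeffding's inequality, all the estimates are accurate to within $1/8$ outside an event of probability $e^{-M^{0.9}}$. On this exceptional event put $H_t=\mathbf 1\{t<a\}$. Elsewhere put $H_t=\chi_t\prod_q(g_q^*)^{200}$.

Off the exceptional event, there are two cases.

- If $\chi_t=0$, then some $y_q\ge1/8$. So Lemma 4.3(b) gives (4.3).
- If $\chi_t=1$, then every $y_q\le3/8$. Chernoff's bound gives $\mathbb P(Y_0>1)\le e^{-cM\eta}$ for each test. By Lemma 4.3(a) and (4.1), $|g_q-g_q^*|\le e^{CK-cM\eta}\le e^{-K}$.

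Together with Lemma 4.3(b,c), this proves (4.2)–(4.4).

Let $v=\min_jV_j$, $R=K^3$ and $I=[(v-R)_+,v+R]$. Define
$$T=(v-R)_+^2+\int_I2t\,\chi_t\hat F_t(V'')\,dt.$$
Let $\bar a$ be the point of $I$ nearest to $a$. Let $\zeta=\max_j|Z_j|$ for the noise in $V$, so that $|v-a|\le\zeta$. Then $|\bar a-a|\le(\zeta-R)_+$ and $E\zeta^4\le3M$. This gives
$$E|\bar a^2-a^2|\le C(\delta a+\delta^2),\qquad E\int_I2t\,dt\le CK^3(a+K^3).$$
By Lemma 4.2 and independence,
$$E[T\mid V]-\bar a^2=\int_I2t\,\big(E[\chi_t]F_t(\theta)-\mathbf 1\{t<a\}\big)\,dt.$$
By (4.2), replacing $\chi_tF_t$ with $H_t$ costs at most $Ce^{-K/2}K^3(a+K^3)$ in expectation. By (4.3), the range $t<a$ then contributes at most $Ca\delta\sum_q2^{-q}$. By (4.4), the range $t\ge a$ contributes at most
$$\sum_{q=0}^Q128^{-q}\big((a+8^{q+1}\delta)^2-a^2\big)+C\,128^{-Q}K^3(a+K^3).$$
Each of these bounds is at most $C(\delta a+\delta^2)$.

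Finally, $|T-a^2|\le e^{CK}R(a+\zeta+R)+\zeta(2a+\zeta)$, which gives the second moment bound. ∎

*Proof of the upper bound in (2.1).* We may assume $n\ge N\rho^2$. Take $K=c_0L$, with $c_0$ so small that the factor $e^{CK}$ in Proposition 4.1 is at most $\sqrt N$. If $N$ is bounded or $M>K^{2.001}$, then $\rho^2\asymp\log M$, and (3.1) suffices.

Otherwise, take three subsamples with independent Poisson sizes of mean $n/4$. They fit into the sample except with probability $e^{-cn}$, and in that case we output $0$. In the Poisson model, the counts of the strings are independent, with means $\theta_x^2/2$, where $\theta_x^2=nP(x)/2$.

Given a count $Y$, draw a chi-square variable with $2Y+1$ degrees of freedom. By the classical Poisson mixture representation of the noncentral chi-square law, its square root is distributed as $|\theta_x+Z_1|$. So Proposition 4.1 applies independently to each class.

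Let $a_z=\min_{x\in z}\theta_x$, and let $T_z$ be the resulting estimate of $a_z^2$. Then $\sum_z|z|a_z^2=n\lambda/2$. The estimator $(2/n)\sum_z|z|T_z$ has bias at most
$$\frac Cn\sum_z|z|(\rho a_z+\rho^2)\le C\Big(\rho\sqrt{\frac Nn}+\frac{N\rho^2}n\Big).$$
Its variance is at most $C\sqrt N\,M(N+n)/n^2$. This is at most $CN\rho^2/n$, because $M\le CL^3$ and $\rho^2\ge1/(2L)$. Truncating the estimator to $[0,1]$ completes the proof. ∎

## 5. Lower bounds

For bounded $N$, mix one constant string with one nonconstant string. Then $\lambda$ is a Bernoulli parameter, so $\mathcal R_n\ge c/\sqrt n$. This proves the lower bounds of Theorem 2.2 in that case.

**From now on $N$ is large, and $\ell=2L$.** We write $\|\cdot\|$ for the total mass of the absolute value of a measure. The Poisson weights $p_\xi$ with mean $\xi$ extend to complex $\xi$, and
$$\|p_\xi\|=e^{|\xi|-\operatorname{Re}\xi}.\tag{5.1}$$

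### 5.1. Hard families

**Definition 5.1.** Fix $m\ge1$ and $\mu,g>0$. For a law $\nu$ on $[-\mu/g,\infty)$, with $x_1,\dots,x_m$ i.i.d. from $\nu$, put
$$\mathsf P\nu=\int p_{\mu+gx}\,\nu(dx),\qquad f(\nu)=E\max_j(x_j)_-.$$
Given $T:\mathbb N^m\to[-e^\ell,e^\ell]$, put $U(\nu)=\int T\,d(\mathsf P\nu)^{\otimes m}$. A family $\mathcal K$ of such laws is *$\kappa$-hard* if, for every such $T$, the oscillation of $U-f$ on $\mathcal K$ is at least $\kappa$.

**Lemma 5.2.** *Fix $\beta,C_0>0$. Assign a number $\mu_z\ge0$ to every class. To each class in a set $\mathcal G$, also assign a number $\bar x_z$ and a $\kappa$-hard family $\mathcal K_z$ with parameters $m_z<|z|$, $\mu_z$ and $g_z$. Put*
$$G=\sum_{z\in\mathcal G}|z|g_z,\qquad s=\sum_z|z|\mu_z+\sum_{z\in\mathcal G}m_zg_z\bar x_z.$$
*Suppose that:*

*(i) each $\nu\in\mathcal K_z$ has mean within $L^{-4}$ of $\bar x_z$, and both $Ex_1^2$ and $E\max_j(x_j)_-^2$ are at most $C_0L^2$;*

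*(ii) $n\ge\sqrt N$, $s\ge(1+\beta)n$, and $\sqrt N\max_zg_z\le G\le C_0s$.*

*Then every estimator satisfies*
$$\sup_PE(\lambda-\tilde\lambda)_++\sup_PE(\tilde\lambda-\lambda)_+\ge(\kappa-o(1))\,G/s.$$
*Here $o(1)\to0$ as $N\to\infty$, at a rate depending only on $\beta$ and $C_0$.*

*Proof.* Consider $\int(f-U)\,d(\pi_1-\pi_0)$, where $\pi_0,\pi_1$ are finitely supported priors on $\mathcal K_z$. It is affine in $(\pi_0,\pi_1)$. It is affine and continuous in $T$, which ranges over a convex set that is compact in the product topology. The minimax theorem [4] therefore provides priors with
$$\int f\,d(\pi_1-\pi_0)-e^\ell\Big\|\int(\mathsf P\nu)^{\otimes m_z}\,d(\pi_1-\pi_0)\Big\|\ge\kappa-\frac1L.$$
Since $f\le CL$, the norm is at most $CL/N^2$.

Under hypothesis $i\in\{0,1\}$, draw $\nu$ from $\pi_i$ independently for each $z\in\mathcal G$. Give $m_z$ fixed strings of $z$ the intensities $\mu_z+g_zx_j$, with the $x_j$ i.i.d. from $\nu$. Every other string receives the intensity $\mu_z$ of its class. Let $\Sigma$ be the total intensity, and let $P$ be the normalized vector of intensities. By (1.1),
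$$\Sigma\lambda(P)=\Lambda_0-G\Phi,\qquad \Lambda_0=\sum_z|z|\mu_z,\qquad \Phi=\frac1G\sum_{z\in\mathcal G}|z|g_z\max_j(x_{z,j})_-.$$
Thus $E_1\Phi-E_0\Phi\ge\kappa-1/L$, and $E_i\Phi^2\le C_0L^2$.

Given the chosen laws, $\Sigma$ has mean within $L^{-4}G$ of $s$, and variance at most $C_0L^2G^2/\sqrt N$. Hence $E_i|\Sigma-s|\le CL^{-4}G$. By (ii), a Poisson variable $n'$ with mean $\Sigma$ is smaller than $n$ with probability at most $CL^{-4}$.

Draw an infinite i.i.d. sequence from $P$, and compute $\tilde\lambda$ from its first $n$ terms. Let $\tilde\Phi$ be $(\Lambda_0-s\tilde\lambda)/G$, truncated to $[0,L^3]$. The first $n'$ terms are a random ordering of independent Poisson counts. So their laws under the two hypotheses differ by at most $CL/N$ in norm. It follows that
$$|E_1\tilde\Phi-E_0\tilde\Phi|\le CL^3(L/N+L^{-4})=o(1).$$
On the other hand,
$$\tilde\Phi-\Phi\le\frac{s(\lambda-\tilde\lambda)_++|\Sigma-s|}G,\qquad \Phi-\tilde\Phi\le\frac{s(\tilde\lambda-\lambda)_++|\Sigma-s|}G+(\Phi-L^3)_+.$$
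Take expectations under hypotheses $0$ and $1$, respectively, and add. Since $E_1(\Phi-L^3)_+\le C_0/L$, the lemma follows. ∎

**Lemma 5.3.** *Let $r\ge1$. Suppose a real polynomial $F$ satisfies $|F|\le2$ on $[0,1]$ and $|F|\le Ce^\ell$ on the disc $|t|\le e^r$. Then, for $t\in[0,1]$,*
$$|F(t)-F(0)|\le C'(\ell^2t/r^2+e^{-\ell}),$$
*where $C'$ depends only on $C$.*

*Proof.* By Cauchy's estimates, truncating $F$ at degree $J=\lfloor2\ell/r\rfloor$ changes it by at most $2Ce^{-\ell}$ on $[0,1]$. Now apply Markov's inequality: on $[0,1]$, a polynomial $p$ of degree at most $J$ satisfies $\max|p'|\le2J^2\max|p|$. ∎

### 5.2. The exact constant

*Proof of the lower bounds in Theorem 2.3.* First let $n>D$, and fix $\beta\in(0,1/4)$. Put
$$\mu_z=(1+2\beta)\frac nD\log|z|,\qquad \gamma=(1-3\beta)\Gamma,\qquad g_z=\gamma\mu_z.$$
By convexity of $\psi$, we have $\mu_z\psi(\gamma)\le(1-\beta)\log|z|$.

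Let $\mathcal G$ consist of the classes with $\log|z|\ge\sqrt{\log M\log L}$. By Lemma 2.4, the other classes contribute $o(D)$ to $D$. For $z\in\mathcal G$, take $m=|z|-1$, $\bar x_z=0$, and the family
$$\nu_t=(1-t)\delta_0+t\delta_{-1},\qquad 0\le t\le t_1=m^{-1+\beta^3/2}/e.$$

Let $X$ be the likelihood ratio of $p_{(1-\gamma)\mu_z}$ to $p_{\mu_z}$. Taking expectations under $p_{\mu_z}$,
$$\log EX^{1+\beta}=\beta(1+\beta)\mu_z\int_{1-\gamma}^1(v-1+\gamma)v^{\beta-1}\,dv\le\beta(1+\beta)\mu_z\psi(\gamma)\le(\beta-\beta^3)\log|z|.$$
For complex $\xi$ we have $|1+\xi|\le1+\operatorname{Re}\xi+2|\xi|^{1+\beta}$. So for complex $|t|\le et_1$,
$$\|\mathsf P\nu_t\|=E|1+t(X-1)|\le1+C|t|^{1+\beta}m^{\beta-\beta^3}\le1+C/m.$$
Hence $|U(\nu_t)|\le Ce^\ell$ on this disc.

Suppose that $U-f$ has oscillation at most $1$. Since $0\le f\le1$, Lemma 5.3 applies to $F(t)=U(\nu_{t_1t})-U(\nu_0)$ with $r=1$. At $t_2=t_1m^{-\beta^3/4}$ it gives
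$$|U(\nu_{t_2})-U(\nu_0)|\le C(\ell^2m^{-\beta^3/4}+e^{-\ell})=o(1),$$
because $\log m/\log L\to\infty$. Meanwhile $f(\nu_0)=0$, and $f(\nu_{t_2})=1-(1-t_2)^m\to1$. So the families are $(1-o(1))$-hard.

The conditions of Lemma 5.2 hold, with $s=(1+2\beta)n$ and $G/s=(1-o(1))\gamma$. As $\beta$ is arbitrary, every estimator satisfies
$$\sup_PE(\lambda-\tilde\lambda)_++\sup_PE(\tilde\lambda-\lambda)_+\ge(1-o(1))\Gamma.$$
This gives the lower bound on $\mathcal R_n$. For $\hat\lambda_n$, the second term is $o(\Gamma)$ by Lemma 3.1. Therefore $\sup_P(\lambda-E\hat\lambda_n)\ge(1-o(1))\Gamma$.

For $n\le D$, compare with the sample size $\lfloor D\rfloor+1$, at which $\Gamma\to1$. Both $\mathcal R_n$ and $\lambda-E\hat\lambda_n$ are nonincreasing in $n$. For the latter, note that $\lambda$ is concave and that $\hat P_{n+1}$ is the average of its leave-one-out versions. ∎

### 5.3. The critical sample size

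*Proof of the lower bound in (2.1).* By Lemma 2.4, we may compute $h,u,\rho$ from $M_*$. By monotonicity, we may assume $n\ge N\rho^2$. Let $\mathcal G$ consist of the classes of size at least $M_*$. Use $m=M_*-1$ and $\mu=2n/N$ for all classes.

Let $r=\lceil Ah\rceil$, where $A\ge1$ is a constant to be chosen, and let $X=1+2(r/u)^2$. Lagrange interpolation at the $r+1$ Chebyshev extremal points of $[1,X]$ represents evaluation at $-1$ on polynomials of degree at most $r$. The absolute values of its weights sum to $T_r(1+4/(X-1))\le e^{2u}$, where $T_r$ is the Chebyshev polynomial.

So there is a signed measure $\Xi$ on $\{-1\}\cup[1,X]$ that annihilates these polynomials, has mass $1$ at $-1$, and satisfies $\|\Xi\|\le2e^{2u}$. To control the mean, we reweight as in [15]. With $\tau=e^{-2u}/4$, define $\Delta$ by
$$\int\varphi\,d\Delta=-\tau\int\frac{\varphi(x)-\varphi(0)}x\,\Xi(dx).$$
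Then $\Delta$ annihilates polynomials of degree at most $r$, and
$$\Delta(\{-1\})=\tau,\qquad \|\Delta\|\le1,\qquad \int|x|\,d|\Delta|\le\tfrac12.$$
Let $\nu_0$ be the restriction of $|\Delta|$ to $[0,X]$, completed to a probability by an atom at $0$. The laws $\nu_t=\nu_0+t\Delta$, $0\le t\le1$, share a mean in $[0,1/2]$. Their second moments are at most $X\le C_AL^2$.

Put
$$R=\frac{r+\sqrt{r\mu}}4,\qquad g=\min\Big\{\frac\mu2,\ \frac{R}{e^3X}\Big\}.$$
On the disc $|\xi-\mu|\le R$, we have $|\xi|-\operatorname{Re}\xi\le\min\{2R,R^2/(2\mu)\}\le r$. By (5.1) and Cauchy's estimates, the $j$th Taylor coefficient of $x\mapsto p_{\mu+gx}$ has norm at most $e^r(g/R)^j$. Therefore
$$\|\mathsf P\Delta\|\le e^r\sum_{j>r}e^{-3j}\le e^{-2r}\le e^{-r}/m.$$
It follows that $|U(\nu_t)|\le e^{\ell+1}$ for complex $|t|\le e^r$.

By the definition of $u$,
$$m\tau\ge\frac{L^2}{8e^2h^2}\ge c_1:=\frac1{32e^2}.$$
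At $t=c_1/(m\tau)\le1$, we have $f(\nu_t)-f(\nu_0)\ge1-e^{-c_1}$. If $U-f$ has oscillation at most $1$, Lemma 5.3 gives
$$|U(\nu_t)-U(\nu_0)|\le C(A^{-2}+e^{-\ell}),$$
with $C$ independent of $A$. For a large absolute constant $A$, the family is therefore $c$-hard.

Lemma 5.2 applies with $2n\le s\le4n$ and $Ng/2\le G\le Ng$. It yields
$$\mathcal R_n\ge\frac{cNg}n\ge c\min\Big\{1,\ \frac{u^2}{h^2}\Big(\frac{hN}n+\sqrt{\frac{hN}n}\Big)\Big\},$$
which is the lower bound in (2.1). ∎

If $M\ge L^{2+\epsilon}$, then $u/h\ge c_\epsilon$. So (2.2) also follows in that case.

### 5.4. Small classes and large samples

It remains to prove (2.2) when $M\le L^{2-\epsilon}$. We perturb the square roots of the intensities on a sequence of scales, with each scale repairing the loss of positivity caused by the previous one. **In this subsection, constants may depend on $\epsilon$.**

For large $N$, Lemma 2.4 gives $M_*=M$. Let $\mathcal G$ consist of the classes of size $M$, and put
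$$m=M-1,\qquad \mu=a^2=2n/N,\qquad \delta^2=\alpha\sqrt m/L,\qquad g=a\delta,$$
where $\alpha\le1$ is a small constant. Then $\delta\asymp\rho$. By monotonicity, we may assume that $n/(N\rho^2)$ exceeds a large constant, so that $\delta/a$ is small.

We specify laws of a real variable $v$ and set $x=2v+(\delta/a)v^2$. Then $\mu+gx=(a+\delta v)^2$ and $x_-\le2v_-$. Also $x\le-1/2$ when $v\in[-1,-1/2]$.

**Step 1: the family.** Let $q=\lceil64/\epsilon\rceil$ and $\omega(v)=(1+|v|)^{-q-2}$. Add to $\omega$ a polynomial times $\mathbf 1_{[0,1]}$, so as to obtain a function $H$ whose moments of order below $q$ vanish. Let $\phi$ be an even Schwartz function whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For any function $F$, write $F_R(v)=F(v/R)/R$. We claim that
$$|H*\phi_R|\le CR^{-q}\omega_R\qquad(R\ge1).\tag{5.2}$$

Indeed, in $\int H(y)\phi(v-y/R)\,dy$ we may subtract from $\phi$ its Taylor polynomial of degree $q-1$ at $v$. For $|y|\le R(1+|v|)/2$, the remainder is at most $C|y/R|^q\omega(v)$. For the other $y$, the Taylor polynomial obeys the same bound. On that range $|H(y)|\le CR^{-q-2}\omega(v)$, which handles the term containing $\phi$ itself. Since $\int|y|^q|H(y)|\,dy<\infty$, we obtain (5.2).

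Fix $R_0\ge2$ larger than the constant in (5.2), and let $R_{i+1}=R_i^2$. Let $I\ge0$ be the least index with $R_I^q\ge Am$, where $A$ is a large constant. Then $R_{I+1}^2\le C_Am^{8/q}$. For $0\le i\le I$, put
$$\Delta_i=b_i\,(H_{R_i}-H_{R_i}*\phi_{R_{i+1}}),\qquad b_i=c_2R_i^{-5}.$$
By (5.2), the convolution is at most $R_i^{1-q}\omega_{R_{i+1}}$ in absolute value. Hence $\sum_i\int(1+v^4)|\Delta_i|\le Cc_2$. The Fourier transform of $\Delta_i$ vanishes on $[-1/R_{i+1},1/R_{i+1}]$. In particular, its moments of order $0$, $1$ and $2$ vanish.

Let $\nu_*$ have density $\sum_i|\Delta_i|$ on $v>0$ and density $b_IR_I^{1-q}\omega_{R_{I+1}}$ on $v<0$, completed to a probability by an atom at $0$. Choose $c_2$, independently of $A$, so that this is possible and $\sum_i\|\Delta_i\|\le1/e$. With $\eta_i=R_i^{-10}$, our family is
$$\nu_{\mathbf t}=\nu_*+\sum_it_i\Delta_i,\qquad \mathbf t\in[0,1]^{I+1},\quad t_{i+1}\ge\eta_{i+1}t_i.$$
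These measures are nonnegative on $v\ge0$. On $v<0$, their density is at least $t_0b_0\omega_{R_0}$, because $t_{i+1}b_{i+1}\ge t_ib_iR_i^{1-q}$. So they are probability laws with the same first two moments and with bounded fourth moments. Furthermore,
$$f(\nu_{\mathbf t})^2\le4m\int v_-^2\,d\nu_{\mathbf t}\le C/A+Cm\max_it_i.\tag{5.3}$$

The family contains the box $\prod_i[\eta_i,1]$ and the path $\mathbf t(t)=(\eta_it)_i$, $0\le t\le1$. At $t=1/m$, the law gives $[-1,-1/2]$ mass at least $c/m$. So $f\ge4c_3$ there, for some $c_3\in(0,1)$ independent of $A$. Fix $A$ so that $f(\nu_*)\le c_3$.

**Step 2: $U$ has low degree.** Let $F(v)=\sum_y\varepsilon_y\,p_{(a+\delta v)^2}(y)$, where $|\varepsilon_y|\le1$. By (5.1), $|F(v)|\le e^{2\delta^2(\operatorname{Im}v)^2}$. Cauchy's estimates give $\|F^{(j)}\|_\infty\le(4\delta\sqrt j)^j$.

Write $R=R_{i+1}$ and $\mathsf DF=F-F*\phi_{2R}$. Since $\Delta_i*\phi_{2R}=0$, we have $\int F\Delta_i=\int(\mathsf D^jF)\Delta_i$. Also $\|\mathsf D^jF\|_\infty\le(CR)^j\|F^{(j)}\|_\infty$. Taking $j=\lfloor c/(\delta R)^2\rfloor$ gives
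$$\|\mathsf P\Delta_i\|\le e\|\Delta_i\|e^{-2\gamma_i},\qquad \gamma_i=\frac{c}{2(\delta R_{i+1})^2}.$$
Since $L/\sqrt m\ge m^{\epsilon/4}$, we have $\gamma_i\ge c_Am^{\epsilon/8}/\alpha$. This is at least $\log m$ when $\alpha$ is small. Thus $\sum_i\|\mathsf P\Delta_i\|e^{\gamma_i}\le1/m$.

Writing $U(\nu_{\mathbf t})=\sum_{\mathbf j}U_{\mathbf j}\mathbf t^{\mathbf j}$, we obtain
$$\sum_{\mathbf j}|U_{\mathbf j}|\exp\Big(\sum_ij_i\gamma_i\Big)\le e^{\ell+1}.$$
Delete the terms with $\sum_ij_i\gamma_i>2\ell$. This changes $U$ by at most $e^{1-\ell}$ on the unit polydisc. The remaining polynomial $\tilde U$ has degree at most $J_i=C\alpha\sqrt m\,R_i^4$ in $t_i$.

**Step 3: hardness.** Suppose that $U-f$ has oscillation at most $c_3$ on the family. Put $F(t)=\tilde U(\mathbf t(t))-\tilde U(0)$. Then $F(1/m)\ge c_3$ for large $N$. By (5.3), $|F(t)|\le C(1+mt)^{1/2}$ on $[0,1]$, and $|\tilde U-\tilde U(0)|\le C\sqrt m$ on the box.

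By the Bernstein–Walsh inequality [13], a polynomial of degree $J$ bounded by $1$ on $[\eta,1]$, with $\eta\le1/2$, is bounded by $e^{CJ\sqrt\eta}$ on $|t|\le\eta$. Apply this in each variable. Since $\sum_iJ_i\sqrt{\eta_i}\le C\alpha\sqrt m$, we obtain
$$|F(t)|\le e^J\quad\text{for complex }|t|\le1,\qquad J=C(\alpha\sqrt m+\log2m)\ge1.$$

On the upper half of the unit disc, consider $F(\zeta^2)/(1-i\sqrt m\,\zeta)$. It is bounded by $C$ on the diameter and by $e^J$ on the semicircle. The harmonic measure of the semicircle is
$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le2|\zeta|.$$
The two-constants theorem [13] therefore gives $|F(\zeta^2)|\le C(1+\sqrt m|\zeta|)e^{2J|\zeta|}$. If $J\le\sqrt m$, Schwarz's lemma on $|t|\le J^{-2}$ now yields
$$|F(1/m)|\le\frac{CJ}{\sqrt m}\le C\Big(\alpha+\frac{\log2m}{\sqrt m}\Big).$$

The constants here do not depend on $\alpha$. So there is $m_0$ such that, for $m\ge m_0$ and small $\alpha$, we have $J\le\sqrt m$ and a contradiction with $F(1/m)\ge c_3$. For $m<m_0$, decrease $\alpha$ until every $J_i<1$. Then $F=0$, which is again a contradiction. Hence the family is $c_3$-hard.

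Finally, the laws of $x$ have a common mean $\bar x$ and bounded second moments, and $E\max_j(x_j)_-^2\le Cm\le CL^2$. Since $\delta/a$ is small, $|g\bar x|\le\mu/4$. Lemma 5.2 thus applies with $3n/2\le s\le5n/2$ and $G\ge Ng/2$. It gives
$$\mathcal R_n\ge cNg/n\ge c\rho\sqrt{N/n}.$$
This proves (2.2) and completes the proof of Theorem 2.2. ∎
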